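\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,stmaryrd}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pr}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{co}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem*{assA}{Assumption A}
\newcommand{\E}{\mathbb E}
\newcommand{\Pz}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\IL}{\mathbb L}
\newcommand{\M}{\mathrm M}
\newcommand{\Mh}{\widehat{\mathrm M}}
\newcommand{\F}{\mathcal F}
\newcommand{\rv}{\mathrm v}
\newcommand{\vh}{\widehat{\mathrm v}}
\newcommand{\rw}{\mathrm w}
\newcommand{\one}{\mathbf 1}
\newcommand{\Cst}{\mathfrak C}
\newcommand{\mass}{\mathfrak n}
\newcommand{\eps}{\varepsilon}
\newcommand{\pen}{\operatorname{pen}}
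\newcommand{\nset}[1]{\llbracket #1\rrbracket}
\newcommand{\jb}[1]{\langle #1\rangle}

\title{Multiplicative deconvolution from two corrupted samples:\\ an oracle inequality and the minimax cost of outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The density or the survival function of a positive random variable $X$ is to be recovered from $n$ copies of $Y=X\cdot U$ and $m$ copies of the error $U$, whose law is unknown. We allow an adversary to replace a given number of observations in each sample. Our estimator is a spectral cut-off of a ratio of truncated empirical Mellin transforms, and its cut-off is selected by majority votes that withstand the replacements. We prove an oracle inequality, in expectation and with exponentially small failure probability, for arbitrary error laws and under a single moment condition of any order $p>1$. For clean samples it sharpens the main theorem of Brenner Miguel, Johannes and Siebel, with second moments in place of sixteenth moments. For Mellin--Sobolev densities and ordinary smooth errors we determine the order of the minimax risk jointly in the two sample sizes and the two numbers of outliers. For $p\le2$ we also determine its dependence on the confidence level. The estimator attains these rates without logarithmic loss and without knowing the regularity of the signal or of the error.
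\end{abstract}

\section{Introduction}

Let $X$ and $U$ be independent and strictly positive, with unknown densities $f$ and $f^U$. We wish to estimate $f$, or the survival function $S^X$ of $X$, from a sample of size $n$ of $Y=X\cdot U$ and a sample of size $m$ of $U$. Uniform errors give the multiplicative censoring model of Vardi \cite{V}. For a general known error law, estimators based on the Mellin transform at a point $c\in\R$ are analysed in \cite{BG} for the value of the density at a point, in \cite{BCJ} for the whole density, and in \cite{BP} for the survival function. For additive errors, the use of an error sample is studied in \cite{Ne,Jo}, and data-driven versions are given in \cite{CL,JS,KM}.

The work closest to ours is that of Brenner Miguel, Johannes and Siebel \cite{BJS}, who treat an unknown multiplicative error. Johannes and Siebel \cite{JSi} have since considered linear functionals in the same model. The main theorem of \cite{BJS} bounds the expected loss of a data-driven spectral cut-off estimator by an oracle risk and an additional bias term, which can cost a power of $\log m$. It assumes, among other things, $\E[Y^{16(c-1)}]<\infty$. It also depends on every observation being genuine. An observation $y$ enters with the weight $y^{c-1}$, so for $c\neq1$ one wrong entry can make the loss arbitrarily large. This affects the unweighted $\IL^2$-loss for the density ($c=1/2$) and all results on the survival function ($c>1$).

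We extend that theorem to samples in which $o_Y$ and $o_U$ entries, respectively, have been replaced, and from the expected loss to bounds holding with probability $1-e^{-q}$. Only $\E[Y^{p(c-1)}]<\infty$ for some $p>1$ is required. We then show that the resulting cost of outliers cannot be lowered. For example, for $c\ne1$, densities of Mellin--Sobolev regularity $s$ and errors that are ordinary smooth of order $\gamma$, the minimax risk is of order
\begin{equation}\label{eq:intro}
\Big(\frac1n+\Big(\frac{o_Y+1}{n}\Big)^{2-\frac2p}\Big)^{\frac{2s}{2s+2\gamma+1}}
+\Big(\frac1m+\Big(\frac{o_U+1}{m}\Big)^{2-\frac2p}\Big)^{\frac s\gamma\wedge1}.
\end{equation}
With the sixteen moments of \cite{BJS}, the two terms therefore keep their clean-sample orders up to $n^{7/15}$ and $m^{7/15}$ outliers, respectively, and not beyond. To our knowledge neither the oracle inequality nor these rates are in the literature.

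Several of our tools are borrowed. Thresholding the estimated error transform, and proving lower bounds by moving a factor between signal and error, follow Neumann \cite{Ne}. Truncated and trimmed means, and the accuracy they reach for a scalar mean, are studied in \cite{BCL,DLLO,LM}. Voting over subsamples is the median-of-means principle (see \cite{LL}), and deciding on blocks of coefficients is the idea of block thresholding \cite{HKP}. The reduction of contamination to a total variation modulus is taken from \cite{CGR}. Density estimation from contaminated direct observations is treated in \cite{LG,USP}. Two ingredients are specific to this paper. One is a selection rule that needs neither the noise variance nor uniform control of the estimated error transform. The other is a family of ordinary smooth error laws that transmit high frequencies only through very rare values, which yields the lower bounds.

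Section~\ref{s2} sets up the model. Section~\ref{s3} defines the estimator for a fixed cut-off, and Section~\ref{s4} contains the selection rule, the main theorem and the rates. Lower bounds follow in Section~\ref{s5}. The longer proofs are collected in the appendix.

\section{Model assumptions and background}\label{s2}

\subsection*{The Mellin transform and the global loss}

Fix $c\in\R$. For $Z\in\{X,U,Y\}$ let
\[
\M_Z(t):=\E\big[Z^{c-1+\iota2\pi t}\big],\qquad t\in\R,
\]
where $\iota$ is the imaginary unit. This is the Mellin transform $\M_c$ of the density of $Z$, and independence gives $\M_Y=\M_X\M_U$. The map $\M_c$ extends to a unitary operator from $\IL^2(\R_{>0},x^{2c-1}dx)$ onto $\IL^2(\R)$.

For a weight $\rw:\R\to\R_{\ge0}$ write $\|g\|_\rw^2:=\int|g|^2\rw$. As in \cite{BJS}, the loss of an estimator $\Mh$ of $\M_X$ is $\|\Mh-\M_X\|_\rv^2$ for a given weight $\rv$. For $\rv=1$ this is the squared $\IL^2(x^{2c-1}dx)$-distance between $\M_c^{-1}[\Mh]$ and $f$. For $c>1$ and $\rv(t)=((c-1)^2+4\pi^2t^2)^{-1}$ it is the squared $\IL^2(x^{2c-3}dx)$-distance between $\M_{c-1}^{-1}[\Mh/(c-1+\iota2\pi\,\cdot)]$ and $S^X$.

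We abbreviate $\nset n:=\{1,\dots,n\}$, $\jb t:=(1+t^2)^{1/2}$, $\one_k:=\one_{[-k,k]}$ and $\one_k^C:=1-\one_k$. For a random variable $Z$ and $q\ge1$ we put $\E_q[Z]:=(\E|Z|^q)^{1/q}$. The letter $\Cst$ stands for universal constants, not always the same.

\subsection*{The measurement model with corrupted samples}

\begin{assA}
Let $p>1$, $q\in\N$ and $o_Y,o_U\in\N_0$ be given, with $o_Y+q\le n$ and $o_U+q\le m$.
\begin{enumerate}
\item[i)] For some $\eta\ge1$, $\E[X^{p(c-1)}]\le\eta$ and $\E[U^{p(c-1)}]\le\eta$.
\item[ii)] The weight $\rv$ is measurable and locally bounded, and $\|\M_X\|_{\IL^2}+\|\M_X\|_\rv<\infty$.
\item[iii)] $(Y_i)_{i\in\nset n}$ and $(U_j)_{j\in\nset m}$ are i.i.d.\ copies of $Y$ and $U$. We observe positive random variables $(Y_i')$ and $(U_j')$, where $Y_i'\ne Y_i$ for at most $o_Y$ indices and $U_j'\ne U_j$ for at most $o_U$ indices. The family $(U_j,U_j')_{j\in\nset m}$ is independent of $(Y_i)_{i\in\nset n}$.
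\end{enumerate}
\end{assA}

Positions and values of the outliers may be chosen after inspecting the data. The only restriction is that the error sample is altered without access to the $Y$-sample. The estimator will use $p$, $o_Y$, $o_U$ and the confidence parameter $q$. It will not use $\eta$ or any other feature of $f$ and $f^U$. The setting of \cite{BJS} is covered by the fixed choice $(p,o_Y,o_U,q)=(2,0,0,1)$. A superscript $\circ$, as in $\Pz^\circ$ or $\E_q^\circ$, indicates conditioning on $(U_j,U_j')_{j\in\nset m}$.

\section{Estimation strategy for corrupted samples}\label{s3}

\subsection*{The truncated empirical Mellin transform}

Put $n_Y:=n$ and $n_U:=m$. For $Z\in\{Y,U\}$ define a proportion, a truncation level and a noise level by
\begin{equation}\label{eq:levels}
\tau_Z:=\frac{o_Z+q}{n_Z},\qquad T_Z:=\tau_Z^{-1/p},\qquad \eps_Z:=\sqrt{q/n_Z}\vee\tau_Z^{1-1/p},
\end{equation}
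and estimate $\M_Z$ by
\begin{equation}\label{eq:emp}
\Mh_Z(t):=\frac1{n_Z}\sum_{i\in\nset{n_Z}}\big((Z_i')^{c-1}\wedge T_Z\big)(Z_i')^{\iota2\pi t}.
\end{equation}
Its bias and variance are both governed by the function
\[
H_Z(x):=\frac{(x-T_Z)_+}{\eps_Z}+\frac{q\,(x\wedge T_Z)^2}{n_Z\eps_Z^2},\qquad x>0 .
\]
We have
\begin{equation}\label{eq:H}
\tau_ZT_Z=T_Z^{1-p}\le\eps_Z,\qquad H_Z(x)\le x/\eps_Z,\qquad H_Z(x)\le x^p+x^{p\wedge2}.
\end{equation}
For the last bound use $(x-T_Z)_+\le x^pT_Z^{1-p}$ in the first summand. In the second use $\eps_Z^2\ge q/n_Z$ if $p\ge2$, and $(x\wedge T_Z)^2\le x^pT_Z^{2-p}$ with $qT_Z^p\le n_Z$ if $p<2$. It follows that
\begin{equation}\label{eq:EH}
\E[H_U(U^{c-1})]\le2\eta,\qquad \E[H_Y(Y^{c-1})]\le2\eta^2 .
\end{equation}

\begin{lem}[Point-wise error]\label{l:point}
Under Assumption A, for all $t\in\R$,
\[
\E_{4q}\big[\Mh_U(t)-\M_U(t)\big]\le\Cst\eta\,\eps_U,\qquad
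\E^\circ_{4q}\big[\Mh_Y(t)-\M_Y(t)\big]\le\Cst\eta^2\eps_Y .
\]
\end{lem}

\begin{proof}
Let $\Lambda$ be the relevant bound in \eqref{eq:EH}. The outliers move \eqref{eq:emp} by at most $2o_ZT_Z/n_Z\le2\eps_Z$. On the clean sample the bias is at most $\Lambda\eps_Z$. The centred summands, including the factor $1/n_Z$, are bounded by $b=2\eps_Z/q$, and their variances add up to at most $V=\Lambda\eps_Z^2/q$. By Bernstein's inequality, applied to real and imaginary parts, such a sum has $\E_r$-norm at most $\Cst(\sqrt{rV}+rb)$. Take $r=4q$. Conditioning does not change the law of the clean $Y$-sample.
\end{proof}

\subsection*{The spectral cut-off estimator}

\begin{definition}[Truncated spectral cut-off estimator]
Let $R:=1/\Mh_U$ on $\{|\Mh_U|\ge\eps_U\}$ and $R:=0$ elsewhere. For $k\ge0$ set $\Mh_X^k:=\Mh_YR\,\one_k$.
\end{definition}

The amplification of the noise is described by the weights
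\[
\vh:=|R|^2\rv\qquad\text{and}\qquad \rv_U:=\rv/(|\M_U|\vee\eps_U)^2 ,
\]
of which the first is observable. The cost of estimating the error law will be
\[
\mathcal E_U:=\big\|\M_X\,(1\vee|\M_U|/\eps_U)^{-1}\big\|_\rv^2 .
\]

\begin{lem}[Estimated reciprocal]\label{l:rec}
Under Assumption A, for all $k\ge1$,
\begin{gather*}
\E_q\big[\|\M_X(\M_UR-1)\|_\rv^2\big]\le\Cst\eta^4\mathcal E_U,\qquad
\E_q\big[\|\M_Y\one_k^C\|_{\vh}^2\big]\le\Cst\eta^4\|\M_X\one_k^C\|_\rv^2,\\
\E_q\Big[\int_{-k}^k\vh^2\Big]\le\Cst\eta^4\int_{-k}^k\rv_U^2 .
\end{gather*}
\end{lem}

\begin{proof}
Put $\mu:=|\M_U|\vee\eps_U$ and $E:=1+|\Mh_U-\M_U|/\eps_U$. Where $|\Mh_U|\ge\eps_U$ we have $\mu|R|\le E$ and $|\M_UR-1|\le\eps_UE|R|$. Elsewhere $R=0$ and $\mu\le\eps_UE$. Hence, everywhere,
\[
|\M_UR-1|^2\le E^4\eps_U^2/\mu^2,\qquad |\M_Y|^2\vh\le E^4|\M_X|^2\rv,\qquad \vh^2\le E^4\rv_U^2 .
\]
Lemma~\ref{l:point} gives $\E_q[E(t)^4]\le\Cst\eta^4$ for each $t$. Minkowski's integral inequality yields the three claims.
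\end{proof}

\section{Data driven estimation}\label{s4}

\subsection*{The selection rule}

For a locally bounded weight $\rw$ and real $k\ge1$ let
\[
D_k^\rw:=\Big(2k\int_{-k}^k\rw^2\Big)^{1/2},\qquad
\delta_k^\rw:=1+\frac{\log(1\vee D_k^\rw)}{\log(k+2)},\qquad
P_k^\rw:=\delta_k^\rw D_k^\rw .
\]
Then $\int_{-k}^k\rw\le D_k^\rw\le2k\sup_{[-k,k]}\rw$. Both $D_k^\rw/\sqrt k$ and $\sqrt k/\log(k+2)$ are nondecreasing in $k$, and hence so is $P_k^\rw$.

Group the integers $k\in\nset n$ according to the value of $\lceil\log_2P_k^{\vh}\rceil\in\mathbb Z\cup\{-\infty\}$. Let $k_1<k_2<\dots$ be the largest elements of the groups, the last one being $n$, and put $k_0:=0$. Summing a geometric series gives
\begin{equation}\label{eq:geo}
\sum_{j:\,k_{j-1}+1\le x}\big(P_{k_j}^{\vh}\big)^\alpha\le5\big(P_x^{\vh}\big)^\alpha,\qquad x\ge1,\quad\alpha\in[\tfrac12,1].
\end{equation}
The $j$-th \emph{block} is $I_j:=\{t:k_{j-1}<|t|\le k_j\}$. We write $\jb{\cdot,\cdot}_j$ and $\|\cdot\|_j$ for the inner product and the norm of $\IL^2(\vh\one_{I_j})$, and set
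\[
\pen_j:=\eps_Y^2P_{k_j}^{\vh},\qquad J_j:=64q\big\lceil\delta_{k_j}^{\vh}\big\rceil,\qquad
d_j:=\frac{32\,o_YT_Y}{n}\big(D_{k_j}^{\vh}\big)^{1/2}.
\]

\begin{definition}[Data-driven cut-off]
If $2J_j\le n$, form $2J_j$ consecutive subsamples of $(Y_i')$, each of size $\lfloor n/(2J_j)\rfloor$. Let $A_l'$ be the average of the summands in \eqref{eq:emp} over the $l$-th subsample, with the same level $T_Y$. For $i\in\nset{J_j}$ put
\[
S_{j,i}:=\operatorname{Re}\jb{A'_{2i-1},A'_{2i}}_j-d_j\|A'_{2i-1}\|_j-d_j\|A'_{2i}\|_j-d_j^2 .
\]
Let $\mathcal S_j$ be the event that $2J_j\le n$ and $S_{j,i}>\pen_j$ for at least $J_j/2$ indices $i$. The cut-off $\hat k$ is the largest $k_j$ for which $\mathcal S_j$ occurs, and $\hat k:=0$ if there is none.
\end{definition}

An inner product of independent averages has no variance term in its mean, so the threshold need not dominate the unknown variance. The terms containing $d_j$ remove what the outliers can add to most of the pairs. The next proposition, proved in Appendix~\ref{a4}, bounds both kinds of error of these tests. It involves
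\begin{equation}\label{eq:kappa}
\kappa:=1\vee\int_0^\infty H_Y(y^{c-1})^2f^Y(y)^2\,y\,dy,\qquad \ell:=2^{32}\eta^4\kappa ,
\end{equation}
where $f^Y$ is the density of $Y$. By \eqref{eq:H}, $\kappa\le1\vee\eps_Y^{-2}\|\M_Y\|_{\IL^2}^2$ is finite. By \eqref{eq:H} and \eqref{eq:EH},
\begin{equation}\label{eq:K}
\kappa\le1\vee2\eta^2K,\qquad\text{where }K:=\operatorname*{ess\,sup}_{y>0}\big(y^{p(c-1)}+y^{(p\wedge2)(c-1)}\big)\,y\,f^Y(y).
\end{equation}

\begin{pr}[Errors of the tests]\label{p:test}
Under Assumption A the following holds for every $j$, with $s_j:=\|\M_Y\|_j^2$.
\begin{enumerate}
\item[i)] $s_j\,\Pz^\circ(\mathcal S_j^C)^{1/q}\le\Cst\eta^4\pen_j$.
\item[ii)] If $s_j\le\pen_j/8$, then $\Pz^\circ(\mathcal S_j)^{1/(2q)}\le\pi_j$. Here $\pi_j:=1$ for $k_j<\ell$, and $\pi_j:=(\ell/(k_j+2))^{4\delta_{k_j}^{\vh}}$ for $k_j\ge\ell$.
\end{enumerate}
\end{pr}

\begin{lem}[Conditional risk bound]\label{l:cond}
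Under Assumption A, for every $k\in\nset n$,
\[
\E_q^\circ\big[\|\Mh_Y\one_{\hat k}-\M_Y\|_{\vh}^2\big]\le
\Cst\eta^4\Big(\|\M_Y\one_k^C\|_{\vh}^2+\eps_Y^2P_k^{\vh}+\eps_Y^2\sum_j\pi_jP_{k_j}^{\vh}\Big).
\]
\end{lem}

\begin{proof}
Let $e_j:=\|(\Mh_Y-\M_Y)\one_{k_j}\|_{\vh}^2$. By the definition of $\hat k$,
\[
\|\Mh_Y\one_{\hat k}-\M_Y\|_{\vh}^2\le\sum_j\big(e_j\one_{\mathcal S_j}+s_j\one_{\mathcal S_j^C}\big)+\|\M_Y\one_n^C\|_{\vh}^2 .
\]
Lemma~\ref{l:point} and Minkowski's inequality give $\E_{2q}^\circ[e_j]\le\Cst\eta^4\pen_j$. By the Cauchy--Schwarz inequality, the $\E_q^\circ$-norm of the $j$-th summand is thus at most
\[
\Cst\eta^4\pen_j\Pz^\circ(\mathcal S_j)^{1/(2q)}+s_j\Pz^\circ(\mathcal S_j^C)^{1/q}.
\]
If $k_{j-1}<k$, we bound this by $\Cst\eta^4\pen_j$ using Proposition~\ref{p:test}\,i), and sum with \eqref{eq:geo}. If $k_{j-1}\ge k$, we distinguish $s_j>\pen_j/8$ from $s_j\le\pen_j/8$, and Proposition~\ref{p:test}\,ii) gives the bound $\Cst\eta^4(s_j+\pi_j\pen_j)$. The latter blocks are disjoint subsets of $\{k<|t|\le n\}$, which completes the proof.
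\end{proof}

The effect of blocks accepted by mistake is measured by
\[
\Gamma(\ell):=\sup_{\ell\le k\le\ell^2}\big(1\vee P_{2k}^{\rv_U}\big)^{\log\ell/\log k}.
\]
We always have $\Gamma(\ell)\le1\vee P^{\rv_U}_{2\ell^2}$. If $1\vee P_{2k}^{\rv_U}\le Ck^\beta$ for all $k\ge1$, then $\Gamma(\ell)\le C\ell^\beta$. The following lemma is also proved in Appendix~\ref{a4}.

\begin{lem}[Random penalties]\label{l:pen}
Under Assumption A we have $\E_q[P_k^{\vh}]\le\Cst\eta^4P_k^{\rv_U}$ for all $k\ge1$, and $\E_q[\sum_j\pi_jP_{k_j}^{\vh}]\le\Cst\eta^4\Gamma(\ell)$.
\end{lem}

\subsection*{Oracle inequality and rates}

\begin{thm}[Main result]\label{t:main}
Under Assumption A,
\[
\E_q\big[\|\Mh_X^{\hat k}-\M_X\|_\rv^2\big]\le
\Cst\eta^8\Big(\min_{k\in\nset n}\big\{\|\M_X\one_k^C\|_\rv^2+\eps_Y^2P_k^{\rv_U}\big\}
+\mathcal E_U+\eps_Y^2\,\Gamma(\ell)\Big),
\]
with $\eps_Y,\eps_U$ from \eqref{eq:levels} and $\ell$ from \eqref{eq:kappa}. In particular, with probability at least $1-e^{-q}$ the loss is at most $e$ times the right-hand side.
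\end{thm}

\begin{proof}
We have $\Mh_X^{\hat k}-\M_X=(\Mh_Y\one_{\hat k}-\M_Y)R+\M_X(\M_UR-1)$, so
\[
\|\Mh_X^{\hat k}-\M_X\|_\rv^2\le2\|\Mh_Y\one_{\hat k}-\M_Y\|_{\vh}^2+2\|\M_X(\M_UR-1)\|_\rv^2 .
\]
Lemma~\ref{l:rec} bounds the second term. For the first, use $\E_q[\cdot]=\E_q[\E_q^\circ[\cdot]]$ and Lemma~\ref{l:cond} at the minimising $k$, and then Lemmas~\ref{l:rec} and~\ref{l:pen}. The last assertion is Markov's inequality for the $q$-th power of the loss.
\end{proof}

\begin{rem}[Comparison for clean samples]
Take $(p,o_Y,o_U,q)=(2,0,0,1)$, so that $\eps_Y^2=1/n$ and $\eps_U^2=1/m$. The variance term of \cite{BJS} is $k\Delta_k\bar\delta_k/n$, where $\Delta_k:=\operatorname{ess\,sup}_{[-k,k]}\rv/|\M_U|^2$ is taken to be finite and $\bar\delta_k:=\log(\Delta_k\vee(k+2))/\log(k+2)$. From $D_k^{\rv_U}\le2k\Delta_k$ we get $P_k^{\rv_U}\le8k\Delta_k\bar\delta_k$. It is also assumed there that $y^{2c-1}f^Y(y)$ is bounded, which is the condition $K<\infty$ in \eqref{eq:K}. Theorem~\ref{t:main} then gives
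\[
\E\|\Mh_X^{\hat k}-\M_X\|_\rv^2\le\Cst\eta^8\Big(\min_{k\in\nset n}\Big\{\|\M_X\one_k^C\|_\rv^2+\frac{k\Delta_k\bar\delta_k}n\Big\}
+\big\|\M_X(1\vee m|\M_U|^2)^{-1/2}\big\|_\rv^2\Big)+\frac{C'}n .
\]
The constant $C'$ depends only on $\eta$, $K$ and the size of $\rv/|\M_U|^2$ on a bounded interval determined by them. Up to constants independent of $n$ and $m$, this is the bound of the main theorem of \cite{BJS} without its last two terms. One of these is the bias $\|\M_X\one^C_{k_m}\|_\rv^2$ at an $m$-dependent frequency, which causes the logarithmic loss there. Second moments replace the sixteenth, seventh and logarithmic moments.
\end{rem}

To obtain rates, let $s,\gamma>0$ and $\rv(t)\asymp\jb t^{2a}$ with $-\gamma-\frac14<a<s$. The density corresponds to $a=0$ and the survival function to $a=-1$. Consider the classes of densities
\begin{align*}
\mathbb F&:=\big\{f:\ \E[X^{p(c-1)}]\le\eta,\ \|\jb\cdot^s\M_X\|_{\IL^2}\le\eta\big\},\\
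\mathbb U&:=\big\{f^U:\ \E[U^{p(c-1)}]\le\eta,\ \eta^{-1}\le\jb t^\gamma|\M_U(t)|\le\eta\text{ for all }t\big\}.
\end{align*}
Let $\mathcal R_q(\Mh)$ be the supremum of $\E_q[\|\Mh-\M_X\|_\rv^2]$ over $f\in\mathbb F$, $f^U\in\mathbb U$ and all corruptions allowed by Assumption A. Put
\[
\mathfrak r(x,y):=x^{\frac{4(s-a)}{2s+2\gamma+1}}+y^{2(\frac{s-a}\gamma\wedge1)} .
\]

\begin{co}[Ordinary smooth errors]\label{c:rate}
There is a constant $C$, depending only on $c,p,s,\gamma,\eta$ and $\rv$, such that $\mathcal R_q(\Mh_X^{\hat k})\le C\,\mathfrak r(\eps_Y,\eps_U)$.
\end{co}

The proof, in Appendix~\ref{a4}, needs no boundedness of $f^Y$.

For super smooth errors, suppose that $f\in\mathbb F$, that $|\M_U(t)|\ge\eta^{-1}\exp(-\eta|t|^{2\gamma})$, and that $K<\infty$. Then $\Gamma(\ell)$ is bounded. For $Z\in\{Y,U\}$ we have $|\M_U|^{-2}\le\eta^2/\eps_Z$ up to the frequency $\lfloor(|\log\eps_Z|/(2\eta))^{1/(2\gamma)}\rfloor$. Choosing $k$ equal to this frequency for $Z=Y$, and splitting the integral $\mathcal E_U$ at it for $Z=U$, gives the second row of Table~\ref{tab} as $\eps_Y,\eps_U\to0$.

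\begin{table}[ht]
\centering
\begin{tabular}{ll}
\toprule
$\M_U$ & Data-driven risk\\
\midrule
ordinary smooth & $\eps_Y^{4(s-a)/(2s+2\gamma+1)}+\eps_U^{2((s-a)/\gamma\,\wedge\,1)}$\\[3pt]
super smooth & $|\log\eps_Y|^{-(s-a)/\gamma}+|\log\eps_U|^{-(s-a)/\gamma}$\\
\bottomrule
\end{tabular}
\caption{Rates in terms of the noise levels \eqref{eq:levels}.}\label{tab}
\end{table}

\section{Minimax optimality}\label{s5}

In this section $c\ne1$, and $\eta_0$ and $\mathfrak c$ are positive constants depending only on $c,p,s,\gamma$ and $\rv$. The cost of outliers is determined by how far $f$ can move while the laws of the observations stay close in total variation.

\begin{pr}[Nearly indistinguishable pairs]\label{p:tv}
Let $\eta\ge\eta_0$ and $\tau\in(0,1]$.
\begin{enumerate}
\item[i)] There are two elements of $\mathbb F\times\mathbb U$ with the same law of $U$, whose laws of $Y$ are within total variation distance $\tau/4$, and whose transforms $\M_X$ have squared $\|\cdot\|_\rv$-distance at least $\mathfrak c\,\mathfrak r(\tau^{1-1/p},0)$.
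\item[ii)] There are two elements of $\mathbb F\times\mathbb U$ with the same law of $Y$, whose laws of $U$ are within total variation distance $\tau/4$, and whose transforms $\M_X$ have squared $\|\cdot\|_\rv$-distance at least $\mathfrak c\,\mathfrak r(0,\tau^{1-1/p})$.
\end{enumerate}
\end{pr}

For $p>2$ we need in addition a lower bound of classical type; compare \cite{BCJ,Ne}.

\begin{lem}[Clean samples]\label{l:clean}
If $\eta\ge\eta_0$, every estimator $\Mh$ satisfies $\mathcal R_q(\Mh)\ge\mathfrak c\,\mathfrak r(n^{-1/2},\sqrt{q/m})$.
\end{lem}

Both statements are proved in Appendix~\ref{a5}.

\begin{thm}[Lower bound]\label{t:low}
If $\eta\ge\eta_0$, every estimator $\Mh$ satisfies
\[
\mathcal R_q(\Mh)\ge\mathfrak c\,\mathfrak r\big(n^{-1/2}\vee\tau_Y^{1-1/p},\ \eps_U\big).
\]
Consequently, if $q=1$ or $p\le2$, then $\inf_{\Mh}\mathcal R_q(\Mh)\asymp\mathfrak r(\eps_Y,\eps_U)$ uniformly in $n,m,o_Y,o_U,q$, and $\Mh_X^{\hat k}$ attains this order.
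\end{thm}

\begin{proof}
Take the two hypotheses of Proposition~\ref{p:tv}\,i) with $\tau=\tau_Y$, and let $\rho^2$ be their squared distance. Use one error sample for both. Couple the $Y$-samples so that their entries differ independently, each with probability at most $\tau_Y/4$.

The event that at most $o_Y$ entries differ has probability at least $e^{-q}$. Indeed, if $o_Y\ge q$, the expected number of differences is at most $o_Y/2$ and Markov's inequality applies. If $o_Y<q$, no entry differs with probability at least $(1-q/(2n))^n\ge e^{-q}$.

On this event let the adversary of the first hypothesis replace its sample by the second one, and make no other changes. The estimator then takes the same value under both hypotheses. So under one of them its loss is at least $\rho^2/4$ with probability at least $e^{-q}/2$, and $\mathcal R_q(\Mh)\ge\rho^2/(8e)$.

The same argument applies to Proposition~\ref{p:tv}\,ii) with $\tau=\tau_U$, and that corruption does not use the $Y$-sample. Combining the two bounds with Lemma~\ref{l:clean} proves the first claim. If $q=1$ or $p\le2$, then $n^{-1/2}\vee\tau_Y^{1-1/p}=\eps_Y$, and Corollary~\ref{c:rate} gives the second.
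\end{proof}

\begin{rem}[Scope]
For $q=1$ and $a=0$ we obtain \eqref{eq:intro}. For $p>2$ and unbounded $q$ we do not claim that the contribution $\sqrt{q/n}$ to $\eps_Y$ is optimal. The lower bound concerns the class $\mathbb U$, and a particular error law may allow faster rates. Upper bounds on the numbers of outliers are inputs of the procedure. For point-wise estimation from direct observations, Liu and Gao \cite{LG} show that one cannot adapt to both the smoothness and the amount of arbitrary contamination. Our numerical constants are not tuned for practical use.
\end{rem}

\appendix
\section{Proofs of Section \ref{s4}}\label{a4}

Let $f^{\log Y}$ be the density of $\log Y$. Put $W(z):=e^{(c-1)z}$ and $h:=H_Y(W)f^{\log Y}$. By \eqref{eq:EH} and \eqref{eq:kappa}, $\|h\|_{\IL^1}\le2\eta^2$ and $\|h\|_{\IL^2}^2\le\kappa$. In this appendix Fourier transforms use the kernel $e^{\iota2\pi tz}$.

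\begin{proof}[Proof of Proposition~\ref{p:test}]
We work conditionally on the error sample and fix $j$. Write $k,D,\delta,J,d,\pen$ for $k_j,D^{\vh}_{k_j},\delta^{\vh}_{k_j},J_j,d_j,\pen_j$. If $D=0$, then $s_j=0$ and $\mathcal S_j$ is empty, so assume $D>0$. Note that $J\le128q\delta$ and $d\le32\sqrt{\pen}$.

If $2J>n$, then $\mathcal S_j$ is empty and $\eps_Y^2\ge q/n\ge1/(256\delta)$. Since $|\M_Y|\le\eta^2$, we get $s_j\le\eta^4D\le256\eta^4\pen$, and both claims hold. From now on let $2J\le n$. The subsample size $N$ satisfies $1/N\le4J/n\le512q\delta/n$.

\emph{Removing the outliers.} Let $A_l$ be the clean version of $A_l'$. The $A_l$ are i.i.d. Call the $i$-th pair of subsamples \emph{spoilt} if it contains more than $4o_Y/J$ altered entries. At most $J/4$ pairs are spoilt. In any other pair, $|A_l'-A_l|\le2T_Y(4o_Y/J)/N\le32o_YT_Y/n$ point-wise, and therefore
\begin{equation}\label{eq:unspoilt}
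\|A_l'-A_l\|_j\le d\quad(l=2i-1,2i),\qquad S_{j,i}\le\operatorname{Re}\jb{A_{2i-1},A_{2i}}_j .
\end{equation}
We will also use that among $J$ independent events of probability at most $\pi$, at least $J/4$ occur with probability at most
\begin{equation}\label{eq:bin}
2^J\pi^{J/4}=(16\pi)^{J/4}.
\end{equation}

\emph{Bias and covariance.} Let $A:=\E A_l$. The bias $B:=\M_Y-A$ is the Fourier transform of $(W-T_Y)_+f^{\log Y}\le\eps_Yh$. Hence $\|B\|_{\IL^\infty}\le2\eta^2\eps_Y$ and $\|B\|_{\IL^2}\le\eps_Y\sqrt\kappa$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:bias}
\|B\|_j^2\le4\eta^4\pen,\qquad
\|B\|_j^2\le\|B\|_{\IL^\infty}\|B\|_{\IL^2}\frac D{\sqrt{2k}}\le2\eta^2\sqrt{\frac\kappa{2k}}\,\pen .
\end{equation}
Let $\nu:=(W\wedge T_Y)^2f^{\log Y}/N$, so that $\nu\le512\,\delta\eps_Y^2h$, and let $\check\nu$ be its Fourier transform. The covariance operator $\Sigma$ of $A_l$ on $\IL^2(\vh\one_{I_j})$ is dominated by the positive operator with kernel $\check\nu(t-u)$. Trace and Hilbert--Schmidt norm are monotone on positive operators. Using $2\vh(t)\vh(u)\le\vh(t)^2+\vh(u)^2$ and Plancherel's identity, we find
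\begin{equation}\label{eq:cov}
\operatorname{tr}\Sigma\le1024\,\eta^2\pen,\qquad
\|\Sigma\|_{\rm HS}\le\|\nu\|_{\IL^2}\frac D{\sqrt{2k}}\le\vartheta\pen,\qquad\vartheta:=512\sqrt{\frac\kappa{2k}} .
\end{equation}

\emph{Proof of i).} We may assume $s_j>2^{18}\pen$, so that $d\le\sqrt{s_j}/16$. Call a pair \emph{inaccurate} if $\|A_l-\M_Y\|_j>\sqrt{s_j}/16$ for one of its members. By \eqref{eq:bias}, \eqref{eq:cov} and Markov's inequality, this has probability at most $\pi:=\Cst\eta^4\pen/s_j$. In a pair that is neither spoilt nor inaccurate, both members satisfy $\|A_l'-\M_Y\|_j\le\sqrt{s_j}/8$, whence
\[
S_{j,i}\ge s_j\big(1-\tfrac14-\tfrac1{64}-\tfrac9{64}-\tfrac1{256}\big)>\pen .
\]
On $\mathcal S_j^C$ at least $J/4$ pairs are therefore inaccurate. As $J\ge4q$, \eqref{eq:bin} gives $\Pz^\circ(\mathcal S_j^C)^{1/q}\le16\pi$, which is trivial when $16\pi>1$. This proves i).

\emph{Proof of ii).} Let $k\ge\ell$ and $s_j\le\pen/8$. By \eqref{eq:bias}, $\|B\|_j^2\le\pen/8$, so $\|A\|_j^2\le\pen/2$. With $\zeta_l:=A_l-A$,
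\[
\operatorname{Re}\jb{A_1,A_2}_j-\|A\|_j^2=\operatorname{Re}\jb{\zeta_1,A}_j+\operatorname{Re}\jb{A,\zeta_2}_j+\operatorname{Re}\jb{\zeta_1,\zeta_2}_j .
\]
The three terms are centred and uncorrelated. Their variances add up to at most
\[
2\|\Sigma\|_{\rm HS}\|A\|_j^2+\|\Sigma\|_{\rm HS}^2\le(\vartheta+\vartheta^2)\pen^2 .
\]
Moreover $(128\vartheta)^2=2^{32}\kappa/(2k)\le\ell/(k+2)<1$. Chebyshev's inequality gives
\[
\Pz^\circ(\operatorname{Re}\jb{A_1,A_2}_j>\pen)\le8\vartheta .
\]
By \eqref{eq:unspoilt}, on $\mathcal S_j$ the corresponding event occurs for at least $J/4$ pairs. Thus \eqref{eq:bin} yields $\Pz^\circ(\mathcal S_j)\le(128\vartheta)^{J/4}\le(\ell/(k+2))^{8q\delta}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:pen}]
If $D_k^{\rv_U}=0$, then $D_k^{\vh}=0$. Otherwise let $Z:=1\vee(D_k^{\vh}/D_k^{\rv_U})$. Then $\delta_k^{\vh}\le\delta_k^{\rv_U}+\log Z\le Z\delta_k^{\rv_U}$, so $P_k^{\vh}\le Z^2P_k^{\rv_U}$. Lemma~\ref{l:rec} gives $\E_q[Z^2]\le\Cst\eta^4$, and the first claim follows.

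For the second claim we split the sum according to the size of $k=k_j$. Write $D=D^{\vh}_k$, $\delta^{\vh}_k=1+x$ and $u=\ell/(k+2)$, so that $1\vee D=(k+2)^x$.

The terms with $k<2\ell$ add up to at most $5P_{2\ell}^{\vh}$ by \eqref{eq:geo}.

If $k\ge\ell^2$, then $u\le(k+2)^{-1/2}$ and $\pi_jP_k^{\vh}\le(1+x)(k+2)^{-x-2}\le(k+2)^{-2}$. These terms add up to at most $1$.

Any other $k$ satisfies $L_i\le k<2L_i$ for some $i\ge1$ with $L_i:=2^i\ell\le\ell^2$. Put $\alpha_i:=\log\ell/\log L_i\in[\frac12,1]$. Then $u\le2^{-i}$ and $(1+x)u^{3x}\le1$. Also $Du^x\le D^{\alpha_i}$: for $D\ge1$ the left side equals $\ell^x=D^{\log\ell/\log(k+2)}$, and for $D<1$ we have $x=0$. Hence $\pi_jP_k^{\vh}\le2^{-4i}(P_k^{\vh})^{\alpha_i}$.

Using \eqref{eq:geo} once more, we arrive at
\[
\sum_j\pi_jP_{k_j}^{\vh}\le1+5\sum_{i\ge0:\,L_i\le\ell^2}2^{-4i}\big(P_{2L_i}^{\vh}\big)^{\alpha_i}.
\]
By Jensen's inequality and the first claim, $\E_q[(P_{2L_i}^{\vh})^{\alpha_i}]\le(\Cst\eta^4P_{2L_i}^{\rv_U})^{\alpha_i}\le\Cst\eta^4\Gamma(\ell)$.
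\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:rate}]
Put $r:=s+\gamma$, $\beta:=2(a+\gamma)+1$ and $k_*:=\eps_Y^{-2/(2r+1)}\in[1,n]$. We first show that $\kappa\le Ck_*$. The function $g:=Wf^{\log Y}$ has Fourier transform $\M_Y$, so its norm in the Sobolev space $H^r$ is bounded. Let
\[
\theta_1:=\frac{W^p}{W^p+T_Y^p},\qquad\theta_2:=\frac{qT_Y}{n\eps_Y}\cdot\frac W{W+T_Y},\qquad\theta:=\theta_1+\theta_2 .
\]
Since $qT_Y\le n\eps_Y$, the cases $W\le T_Y$ and $W>T_Y$ both give
\[
\eps_YH_Y(W)\le2W\theta,\qquad W\theta_1\le\eps_YW^p,\qquad W\theta_2\le\eps_YH_Y(W).
\]
Hence $\eps_Yh\le2\theta g$ and $\|\theta g\|_{\IL^1}\le3\eta^2\eps_Y$. Up to a factor at most one, each $\theta_i$ is a translate of a fixed logistic function, or a constant if $c=1$. So $\theta$ and each of its derivatives are bounded uniformly in $T_Y$, and $\|\theta g\|_{H^r}\le C$. Splitting Plancherel's integral at $k_*$ gives
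\[
\|\theta g\|_{\IL^2}^2\le2k_*\|\theta g\|_{\IL^1}^2+Ck_*^{-2r}\le C\eps_Y^2k_* ,
\]
and thus $\kappa\le Ck_*$.

As $4(a+\gamma)>-1$, we have $D_k^{\rv_U}\le Ck^\beta$, and hence $P_k^{\rv_U}\le Ck^\beta$ and $\Gamma(\ell)\le Ck_*^\beta$. The bias at $k$ is at most $Ck^{-2(s-a)}$. With $k=\lfloor k_*\rfloor$, the first and third terms in Theorem~\ref{t:main} are at most $Ck_*^{-2(s-a)}=C\mathfrak r(\eps_Y,0)$. Finally, with $\alpha:=\frac{s-a}\gamma\wedge1$,
\[
\mathcal E_U\le C\sup_t\jb t^{-2(s-a)}\big(\eps_U^2\jb t^{2\gamma}\big)^\alpha\le C\eps_U^{2\alpha}.\qedhere
\]
\end{proof}

\section{Proofs of Section \ref{s5}}\label{a5}

Here $\lesssim$ and $\asymp$ hide constants depending only on $c,p,s,\gamma,\rv$, and on $N$ in bounds asserted for all $N\in\N$. We put $p':=p/(p-1)$, $\F g(\xi):=\int e^{\iota\xi z}g(z)dz$, $|g|_u^2:=\int\jb\xi^{2u}|\F g|^2$ and $\mass(g):=\int e^{-z}g(z)dz$.

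\subsection*{A change of variables}

For a positive variable $V$, let $g_V(z)$ be $e^z$ times the density of $(c-1)\log V$. Then
\[
\M_V(t)=\F g_V\Big(\frac{2\pi t}{c-1}\Big),\qquad g_Y=g_X*g_U,\qquad\E[V^{p(c-1)}]=\int e^{(p-1)z}g_V .
\]
The total variation distance of two laws is at most $\mass(|g_V-g_{V'}|)$, and the loss is equivalent to $|\cdot|_a^2$. Note that $\mass(g*g')=\mass(g)\mass(g')$.

Consider $g\ge0$ with $\mass(g)\asymp1$ and $\int e^{(p-1)z}g\lesssim1$. We call $g$ a \emph{signal} if $|g|_s\lesssim1$, and an \emph{error} if $|\F g|\asymp\jb\cdot^{-\gamma}$. For $\eta_0$ large, $g/\mass(g)$ then defines an element of $\mathbb F$ or $\mathbb U$, respectively.

We use the following exchange twice. Let $g_X$ be a signal and $g_U$ an error. Let $\mu$ be real, with $\mass(\mu)=0$, $\|\mu\|_{\IL^1}\lesssim1$, $|g_X*\mu|\lesssim g_X$ and $|g_U*\mu|\lesssim g_U$. For $\alpha>0$ at most a small constant $\alpha_0$,
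\begin{equation}\label{eq:swap}
(g_X,\ g_U+\alpha\,g_U*\mu)\qquad\text{and}\qquad(g_X+\alpha\,g_X*\mu,\ g_U)
\end{equation}
are signal--error pairs. They have the same normalising constants and the same law of $Y$. Their squared distance is of order $\alpha^2|g_X*\mu|_a^2$.

\subsection*{Building blocks}

Let $b(z):=1/\cosh(pz)$. Then $e^{-p|z|}\le b(z)\le2e^{-p|z|}$, $b(z-y)\le e^{p|y|}b(z)$ and $\F b(\xi)=(\pi/p)/\cosh(\pi\xi/(2p))$. Multiplying a function by $b$ or $b^2$ therefore convolves its Fourier transform with an even probability density having exponential tails.

Fix an even $\omega\in C^\infty$, supported in $[-1,1]$, with $0\le\omega\le\omega(0)=1$ and $\F\omega\ge0$. A normalised self-convolution of an even nonnegative bump will do. Then $\varphi:=\F\omega/(2\pi)$ is an even Schwartz probability density with $\varphi(0)>0$ and $\F\varphi=\omega$. Let $\Phi$ be its distribution function. For large $k$ put
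\[
\bar\mu_k(z):=e^z\omega(z)\,k\varphi(kz),\qquad\mu_k(z):=\bar\mu_k(z)\sin(3kz).
\]
We have $\mass(\mu_k)=0$ by oddness, and $\|\bar\mu_k\|_{\IL^1}\le e$. The transforms $\F\bar\mu_k$ and $\F\mu_k$ arise from $\omega(\xi/k)$ and $(\omega(\xi/k+3)-\omega(\xi/k-3))/(2\iota)$ by convolution with a fixed Schwartz function of integral one. Hence, for all $N$,
\begin{equation}\label{eq:mu}
|\bar\mu_k|_s^2+|\mu_k|_s^2\lesssim k^{2s+1},\qquad\int_{2k}^{4k}|\F\mu_k|^2\gtrsim k,\qquad\sup_{|\xi|\le3k/2}|\F\mu_k(\xi)|\lesssim k^{-N}.
\end{equation}
Let $G$ be a probability density with $(1+z^2)^{-1}\lesssim G(z)\lesssim z^{-2}$, and put $G_k:=kG(k\,\cdot)$. Then $G*\varphi\lesssim(1+z^2)^{-1}\lesssim G$. Since $\bar\mu_k$ is supported in $[-1,1]$, it follows that
\begin{equation}\label{eq:dom}
b*\bar\mu_k\lesssim b,\qquad(bG_k)*\bar\mu_k\lesssim bG_k .
\end{equation}

Let $z_k:=\frac\gamma{p-1}\log k$, and call $k$ \emph{admissible} if $kz_k\in2\pi\mathbb Z$. For large $x$ the interval $[x,2x]$ contains an admissible $k$. The next lemma is the core of the lower bound. It gives an ordinary smooth error that transmits the frequencies of $\mu_k$ only through an event of probability of order $k^{-\gamma p'}$.

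\begin{lem}[An error with rare high frequencies]\label{l:chirp}
For all large admissible $k$ there is an error $g$ with $|g*\mu_k|\lesssim g$ and $\mass(|g*\mu_k|)\lesssim k^{-\gamma p'}$. All constants are independent of $k$.
\end{lem}

\begin{proof}
Choose $\varrho>0$ with $(1+\varrho)^{-\gamma}=2/3$, and let $\F G(\xi)=(1+\varrho|\xi|)^{-\gamma}$. This $G$ is a mixture of Cauchy densities with a Gamma distributed scale, so \eqref{eq:dom} applies. Put $\epsilon:=e^{-p}/32$, $\beta:=(p-1)/(2p)$ and
\[
Q(z):=\int_1^{k/2}u^{-\gamma-1}\,\frac{1-\cos(uz)}{\pi uz^2}\,du .
\]
Define $g:=g_1+g_2+g_3$ by
\[
g_1:=b^2(1+Q),\qquad g_2(z):=\epsilon k^{-\gamma}\,\frac{\sin(kz)}{\pi z}\,\omega\Big(\frac z{\beta z_k}\Big),\qquad g_3:=\tfrac34\epsilon k^{-\gamma}(bG_k)(\cdot-z_k).
\]

\emph{Positivity and moments.} We claim that $|g_2|\le g_1/2$. For $\frac12\le|z|\le\beta z_k$ we have $b(z)^2\ge k^{-\gamma}$, which suffices. For $|z|\le\frac12$ let $u_0:=(k/2)\wedge|z|^{-1}\ge2$. Integrating over $[u_0/2,u_0]$, and using $1-\cos x\ge x^2/4$ for $|x|\le1$, gives $Q(z)\ge k^{-\gamma}u_0/(8\pi)$. Hence
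\[
|g_2(z)|\le2\epsilon k^{-\gamma}u_0/\pi\le16\epsilon Q(z)\le b(z)^2Q(z)/2 .
\]
This proves the claim, and so $g\ge b^2/2+g_3$. Since $\int Q\le1/\gamma$ and $e^{(p-1)z_k}=k^\gamma$, we obtain $\mass(g)\asymp1$, $\int e^{(p-1)z}g\lesssim1$ and
\begin{equation}\label{eq:g3}
\mass(g_3)\lesssim k^{-\gamma}e^{-z_k}=k^{-\gamma p'}.
\end{equation}

\emph{The Fourier transform.} By symmetry it suffices to consider $\xi\ge0$. The function $\F Q(\xi)=\int_1^{k/2}u^{-\gamma-1}(1-|\xi|/u)_+du$ is $O(\jb\xi^{-\gamma})$. It has exactly this order for $|\xi|\le k/8$, and vanishes for $|\xi|\ge k/2$. Hence $0\le\F g_1\lesssim\jb\xi^{-\gamma}$, with $\F g_1\gtrsim\jb\xi^{-\gamma}$ for $\xi\le k/16$, and $\F g_1\lesssim\xi^{-N}$ for $\xi\ge3k/4$ and all $N$.

Put $y:=z_k(\xi-k)$. Since $k$ is admissible,
\[
\F g(\xi)=\F g_1(\xi)+\epsilon k^{-\gamma}\big(A(\xi)+B(\xi)e^{\iota y}\big),
\]
where $A(\xi):=\Phi(\beta z_k(\xi+k))-\Phi(\beta y)\in[0,1]$ and $B:=\frac34\F(bG_k)\in(0,\frac34]$. Uniformly in $\xi$,
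\[
B(\xi)=\tfrac34(1+\varrho\xi/k)^{-\gamma}\big(1+O(1/k)\big).
\]
We fix a large constant $y_0$, then let $k$ be large, and distinguish three ranges.
\begin{itemize}
\item If $y\le-y_0$, then $A\ge7/8$. So $\operatorname{Re}\F g\ge\F g_1+\epsilon k^{-\gamma}/8\gtrsim\jb\xi^{-\gamma}$.
\item If $y\ge y_0$, then $A\le1-\Phi(\beta y)$ and $B\gtrsim(1+y)^{-\gamma}$. So $A\le B/4$, by the choice of $y_0$ and the rapid decay of $\varphi$. Also $\F g_1\le\epsilon k^{-\gamma}B/4$. Hence $|\F g|\asymp k^{-\gamma}B\asymp\jb\xi^{-\gamma}$.
\item On $|y|\le y_0$, the function $A+Be^{\iota y}$ converges uniformly to $1-\Phi(\beta y)+e^{\iota y}/2$ as $k\to\infty$. A zero of this limit would require $\Phi(\beta y)=1/2$, that is $y=0$, but the value there is $1$. So the limit is bounded away from zero, and $|\F g|\gtrsim k^{-\gamma}$.
\end{itemize}
In the first and third ranges $\xi\le2k$, so $|\F g|\lesssim\jb\xi^{-\gamma}$ there too. Thus $g$ is an error.

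\emph{The convolution with $\mu_k$.} The transform of $g_1+g_2$ is bounded, and it is $O(|\xi|^{-N})$ for $|\xi|\ge3k/2$. By \eqref{eq:mu} and Fourier inversion, $|(g_1+g_2)*\mu_k|\lesssim k^{-N}$ for all $N$. As $Q\le k$, we also have $|(g_1+g_2)*\mu_k|\lesssim kb^2$. A weighted geometric mean of these bounds gives $|(g_1+g_2)*\mu_k|\lesssim k^{-N}b^{3/2}$ for all $N$.

On the other hand $b(z)\le e^{pz_k}b(z-z_k)$ and $b^{1/2}\lesssim kG_k$. Therefore $b^{3/2}\lesssim k^{N_0}g_3$ for some fixed $N_0$. Together with \eqref{eq:dom} this shows $|g*\mu_k|\lesssim g_3$. Both assertions now follow from $g_3\le g$ and \eqref{eq:g3}.
\end{proof}

We also need one fixed error. Let $g_0:=b+g_\Gamma$, where $g_\Gamma$ is the density of the difference of two independent Gamma variables with shape $\gamma/2$ and rate $2p$. Since $\F g_\Gamma(\xi)=(1+\xi^2/(2p)^2)^{-\gamma/2}$, the function $g_0$ is an error.

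\begin{proof}[Proof of Proposition~\ref{p:tv}]
Let $g$ be the error of Lemma~\ref{l:chirp}.

i) Put $x_k:=\frac{s+1/2}{p-1}\log k$ and
\[
g^\pm:=b+k^{-s-1/2}(\bar\mu_k\pm\mu_k)(\cdot-x_k).
\]
By \eqref{eq:mu} and the choice of $x_k$, these are signals with $\mass(g^+)=\mass(g^-)$ and $|g^+-g^-|_a^2\gtrsim k^{-2(s-a)}$. With the error $g$, the total variation distance between the laws of $Y$ is at most of order
\[
k^{-s-1/2}e^{-x_k}\,\mass(|g*\mu_k|)\lesssim k^{-p'(s+\gamma+1/2)} .
\]
Choose an admissible $k\asymp\tau^{-1/(p'(s+\gamma+1/2))}$ with a large enough constant.

ii) Let $G$ now be the standard Cauchy density, and put $g_X:=b+k^{-s-1/2}bG_k$. For large $k$ we have $\F(bG_k)(\xi)\asymp e^{-|\xi|/k}$. So $g_X$ is a signal, and $\F g_X\gtrsim k^{-s-1/2}$ on $[2k,4k]$. By \eqref{eq:dom} and Lemma~\ref{l:chirp}, the exchange \eqref{eq:swap} applies with $g_U=g$, $\mu=\mu_k$ and $\alpha=\alpha_0$. By \eqref{eq:mu} the squared distance is $\gtrsim k^{-2(s-a)}$. The laws of $U$ are within total variation distance $O(k^{-\gamma p'})$. An admissible $k\asymp\tau^{-1/(\gamma p')}$ with a large enough constant settles the case $s-a\le\gamma$.

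For $s-a>\gamma$, let $X$ and $U$ be given by $b$ and $g_0$. Let $V$ be independent of them, with $V^{c-1}=(2/\tau)^{1/p}$ with probability $\tau/8$ and $V=1$ otherwise. Then $\E[V^{p(c-1)}]\le5/4$, and $\tau^{1/p'}\lesssim|\E[V^{c-1+\iota2\pi t}]-1|\le3/8$ for all $t$. The pairs $(X,UV)$ and $(XV,U)$ have all the required properties.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:clean}]
No observations are altered in this proof. We use two standard facts, see \cite[Lemma 2.6 and Theorem 2.12]{Ts}. First, $\int\min(dP,dP')\ge\frac12e^{-\mathrm{KL}(P,P')}$. Second, if laws indexed by $\{0,1\}^k$ have $\mathrm{KL}\le1$ between neighbours, then every estimator of the index has maximal expected Hamming loss at least $k/(4e)$. Recall also that $\mathrm{KL}\le\chi^2$.

On functions supported in $[-1,1]$, multiplication by a fixed exponential is bounded for every norm $|\cdot|_u$. For $\lambda=\pm(p+1)/2$ the transform of $e^{\lambda z}g_0$ is $O(\jb\xi^{-\gamma})$. Since $e^{-z}/b\le e^{(p+1)|z|}$, Plancherel's identity gives, for real $\Delta$ supported in $[-1,1]$,
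\begin{equation}\label{eq:chi}
\int e^{-z}\,\frac{(g_0*\Delta)^2}b\lesssim|\Delta|_{-\gamma}^2 .
\end{equation}

\emph{The term in $n$.} Fix an integer $L\ge s\vee\gamma\vee|a|$, and let $\psi$ be the $L$-th derivative of a nonzero smooth function with compact support in $(0,1)$. For $\theta\in\R^k$ put $\Delta_\theta(z):=e^z\sum_{j=0}^{k-1}\theta_j\psi(kz-j)$. Then
\[
|\Delta_\theta|_u^2\asymp k^{2u-1}\sum_j\theta_j^2,\qquad|u|\le L .
\]
The upper bound follows for $u=\pm L$ by differentiating or integrating the sum $L$ times, and in between by H\"older's inequality. The lower bound then follows from $|\Delta|_0^2\le|\Delta|_u|\Delta|_{-u}$.

For a small constant $\alpha$ and $\theta\in\{0,1\}^k$, the functions $g_\theta:=b+\alpha k^{-s}\Delta_\theta\ge b/2$ are signals with $\mass(g_\theta)=\mass(b)$, and $g_0*g_\theta\gtrsim b$. By \eqref{eq:chi}, with the error $g_0$, neighbouring laws of $Y$ have $\chi^2\lesssim\alpha^2k^{-2s-2\gamma-1}$. This is at most $1/n$ for $k=\lceil n^{1/(2s+2\gamma+1)}\rceil$ and $\alpha$ small. Projecting an estimator onto the nearest hypothesis and applying the second fact gives $\mathcal R_q(\Mh)\gtrsim k^{-2(s-a)}$.

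\emph{The term in $m$.} For $k$ at least a large constant $k_0$, let $\mu(z):=e^z\omega(z)\sin(kz)$ and $g_X(z):=b(z)(1+\frac12k^{-s}\cos(kz))$. Then $g_X$ is a signal and $|g_X*\mu|+|g_0*\mu|\lesssim b$, so \eqref{eq:swap} applies with $g_U=g_0$. We have $\F g_X\gtrsim k^{-s}$ on $[k-1,k+1]$, $\int_{k-1}^{k+1}|\F\mu|^2\gtrsim1$ and $|\mu|_{-\gamma}^2\lesssim k^{-2\gamma}$. Hence the squared distance satisfies $\rho^2\gtrsim\alpha^2k^{-2(s-a)}$, and by \eqref{eq:chi} the laws of $U$ have $\chi^2\lesssim\alpha^2k^{-2\gamma}$.

Take $(\alpha,k)=(\alpha_0,k_0(m/q)^{1/(2\gamma)})$ if $s-a\le\gamma$, and $(\alpha,k)=(\alpha_0\sqrt{q/m},k_0)$ otherwise. For $\alpha_0$ small, the laws of the data have $\mathrm{KL}\le q$. By the first fact, under one of the hypotheses the loss is at least $\rho^2/4$ with probability at least $e^{-q}/4$. Therefore $\mathcal R_q(\Mh)\gtrsim\rho^2\gtrsim\mathfrak r(0,\sqrt{q/m})$.
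\end{proof}

\end{document}
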